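# A Fourier Criterion for Uniform Tracking of the Tikhonov Path by the Regularized Tseng Method

Claude

*Autonomous unpublished manuscript*

**Abstract:** Song and Bazighifan solve monotone generalized equilibrium problems by Tseng's method with regularization parameters satisfying $(\alpha_n-\alpha_{n+1})/\alpha_n^2\to0$. Their proof shows that the iterates approach the regularized solutions uniformly over solvable problems with bounded data. We determine how far the condition can be relaxed without losing this conclusion. Suppose the step sizes are prescribed, are bounded above and away from zero, and pass Tseng's test. Then the iterates uniformly follow the regularized solutions with parameters $\beta_n\to0$ if and only if certain Fourier sums of $\alpha_k-\beta_n$ tend to zero at all frequencies of order at most $\sqrt{\beta_n}$. In particular, affine problems in the plane decide the question for all nonlinear problems. For convex minimization, only the frequency zero matters. With the Armijo rule and $\beta_n=\alpha_n$, the published condition is necessary and sufficient up to asymptotic equivalence. For $\beta_n=n^{-p}$, $0<p<1$, and a small constant step, it suffices to regularize slightly more than $\log n$ times in every $n^p$ steps, and $O(\log n)$ times never suffices.

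**Keywords:** Hilbert space; monotone operator; Tseng's method; Tikhonov path; resonance

**MSC:** 47H05; 47J25; 65K15; 90C25

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Given a monotone bifunction $F:C\times C\to\mathbb R$ and a monotone Lipschitz mapping $A:H\to H$, the generalized equilibrium problem is:

$$\text{find } x\in C \text{ such that } F(x,v)+\langle Ax,v-x\rangle\ge0\quad\forall v\in C.\tag{1}$$

It includes equilibrium problems ($A=0$) and variational inequalities ($F=0$). We assume that (1) is solvable and write $x^\dagger$ for its solution of smallest norm. For $\beta>0$, let $z_\beta$ solve (1) with $A+\beta I$ in place of $A$. The curve $\beta\mapsto z_\beta$ is the *Tikhonov path*.

Building on [2–4], Song and Bazighifan [1] proposed the following method, in which $T^F_\sigma$ is the resolvent of $F$.

**Algorithm 1** ([1, Algorithm 3]). Fix $\zeta>0$, $\kappa,\delta\in(0,1)$ and $x_0\in H$. Compute

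$$y_n=T^F_{\sigma_n}\big(x_n-\sigma_n(Ax_n+\alpha_nx_n)\big),\qquad x_{n+1}=y_n-\sigma_n(Ay_n-Ax_n),\tag{2}$$

where $\sigma_n$ is the largest of $\zeta,\zeta\kappa,\zeta\kappa^2,\dots$ for which

$$\sigma_n\|Ay_n-Ax_n\|\le\delta\|y_n-x_n\|.\tag{3}$$

They proved that $x_n\to x^\dagger$ under the conditions

- **(C1)** $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;
- **(C2)** $(\alpha_n-\alpha_{n+1})/\alpha_n^2\to0$.

The convergence $x_n\to x^\dagger$ has no rate that is uniform in the problem, as $Ax=\lambda(x-1)$ with $\lambda\downarrow0$ shows. The proof in [1] does give a uniform statement: $\|x_n-z_{\alpha_n}\|\to0$ at a rate that depends on the problem only through bounds on the Lipschitz constant, $\|x_0\|$ and $\|x^\dagger\|$. This allows an iterate to be used in place of a regularized solution. We ask exactly when such a statement holds. We allow $\alpha_n$ to oscillate or vanish, and we allow the iterates to follow the path at other parameters $\beta_n$.

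Conditions like (C2) go back to Bakushinskii and Polyak [5] and Lions [6]. For convergence on a single problem, they have been removed or relaxed in related schemes [3,7,8], and residual estimates are known for parameters of order $1/n$ [8,9]. The closest work is that of Cominetti, Peypouquet and Sorin [10] on the regularized monotone flow. Under the analogue of (C1), they prove convergence for subdifferentials, and for general operators when the parameter has bounded variation. They also give a counterexample based on a planar rotation. These works do not characterize uniform tracking.

We show that resonance with planar rotations is the only obstruction. For a constant step $\zeta$ satisfying (3), the iterates follow $z_{\beta_n}$ uniformly if and only if, for every $K>0$,

$$\max_{\substack{0\le m<n\\ n-m\le K/\beta_n}}\ \sup_{|\omega|\le K\sqrt{\beta_n}}\ \Big|\sum_{k=m}^{n-1}(\alpha_k-\beta_n)e^{\mathrm i\omega k}\Big|\longrightarrow0.$$

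Theorem 1 proves this for general prescribed steps. Theorem 2 treats the Armijo rule, where for $\beta_n=\alpha_n$ condition (C2) can be weakened only by passing to an asymptotically equivalent sequence. Section 4 treats minimization problems and finds the least number of steps at which regularization must be applied.

The main difficulty is to pass from affine to nonlinear problems. We use the near-monotonicity of distances between time-shifted iterates, an idea from the nonlinear ergodic theorems of Baillon [11] and Brézis and Browder [12]. We combine it with Plancherel's theorem and a telescoping argument to obtain an estimate that is uniform in the problem.

## 2. Preliminaries

**Assumption 1.** The mapping $A$ is monotone and Lipschitz continuous. For all $u,v,w\in C$:

- $F(u,u)=0$ and $F(u,v)+F(v,u)\le0$;
- $F(u,\cdot)$ is convex and lower semicontinuous;
- $\limsup_{t\downarrow0}F(tw+(1-t)u,v)\le F(u,v)$.

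**Lemma 1** ([13,14]). *For $x\in H$ and $\sigma>0$, there is a unique $y=T^F_\sigma x\in C$ such that $F(y,v)+\sigma^{-1}\langle y-x,v-y\rangle\ge0$ for all $v\in C$.*

Applying Lemma 1 to $F(u,v)+\langle Au,v-u\rangle$ with $x=0$ shows that $z_\beta$ exists and is unique. Solvability of (1) itself must be assumed, contrary to [1, Lemma 1(iv)]: take $C=H$, $F=0$ and a nonzero constant $A$.

Write $w\in My$ if $y\in C$ and $F(y,v)+\langle Ay-w,v-y\rangle\ge0$ for all $v\in C$. Adding two such inequalities shows that $M$ is monotone. Since $0\in Mx^\dagger$ and $-\beta z_\beta\in Mz_\beta$, we have $\|z_\beta\|\le\|x^\dagger\|$.

Throughout, $\alpha_n\ge0$ satisfies (C1), $\beta_n>0$ tends to zero, and $0<\underline\sigma\le\zeta$.

**Definition 1.** A *run* consists of a solvable problem satisfying Assumption 1 with $\|x^\dagger\|\le1$, a point $x_0$ with $\|x_0\|\le1$, steps $\sigma_n\in[\underline\sigma,\zeta]$, and sequences satisfying (2) and (3). A family of runs *follows* $\{\beta_n\}$ if

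$$\lim_{n\to\infty}\ \sup\|x_n-z_{\beta_n}\|=0,$$

where the supremum is over the family.

The radius $1$ is a normalization, since problems can be rescaled. Put

$$t_n=\sum_{k<n}\sigma_k,\qquad a_k=\sigma_k\alpha_k,\qquad d_k=\|y_k-x_k\|,\qquad c_0=\frac{1-\delta^2}{2}.$$

**Lemma 2.** *In every run there are $w_k\in My_k$ with $x_{k+1}=x_k-\sigma_k(w_k+\alpha_kx_k)$. For all $v\in H$,*

$$\|x_{k+1}-v\|^2\le\|x_k-v\|^2-2c_0d_k^2-2\sigma_k\langle w_k+\alpha_kx_k,y_k-v\rangle.\tag{4}$$

*There are $k_0$ and $B$, independent of the run, such that for $k\ge k_0$ we have $a_k\le c_0$, $\|x_k\|\le B$, $\|y_k\|\le B$, and*

$$\|x_{k+1}-v\|^2\le(1-a_k)\|x_k-v\|^2-c_0d_k^2+a_k\|v\|^2-2\sigma_k\langle w_k,y_k-v\rangle.\tag{5}$$

**Proof.** By Lemma 1, the vector $w_k=Ay_k-Ax_k-\alpha_kx_k-(y_k-x_k)/\sigma_k$ belongs to $My_k$. It satisfies the stated recursion. Inequality (4) follows from $\|x_{k+1}-y_k\|\le\delta d_k$ and the identity

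$$\|x_{k+1}-v\|^2-\|x_k-v\|^2=\|x_{k+1}-y_k\|^2-d_k^2+2\langle x_{k+1}-x_k,y_k-v\rangle.$$

Choose $k_0$ with $\zeta\alpha_k\le c_0$ for $k\ge k_0$. Then (5) follows from (4) and

$$-2\langle x_k,y_k-v\rangle=d_k^2-\|x_k-v\|^2-\|y_k\|^2+\|v\|^2.$$

Now take $v=x^\dagger$, so that $\langle w_k,y_k-v\rangle\ge0$. Inequality (4) and Young's inequality give

$$\|x_{k+1}-v\|^2\le\|x_k-v\|^2+2a_k\|x_k\|\|x_k-v\|+a_k^2\|x_k\|^2/(2c_0).$$

This bounds $x_{k_0}$ independently of the run. For $k\ge k_0$, inequality (5) bounds $\|x_k-v\|$ by induction, and then bounds $d_k$. ∎

## 3. Main Results

For $K>0$, define the window and the discrepancy

$$W_n(K)=\{k:0\le k<n,\ t_n-t_k\le K/\beta_n\},$$

$$D_n(K)=\max_{m\in W_n(K)}\ \sup_{|\omega|\le K\sqrt{\beta_n}}\Big|\sum_{k=m}^{n-1}\sigma_k(\alpha_k-\beta_n)e^{\mathrm i\omega t_k}\Big|.$$

The window is nonempty for large $n$. Let $D_n^0(K)$ be the same quantity with only $\omega=0$ allowed. The sum over any interval of indices in the window is at most $2D_n(K)$ in modulus, or $2D_n^0(K)$ if $\omega=0$. Consider the conditions

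- **(C3)** $D_n(K)\to0$ for every $K>0$;
- **(C3$_0$)** $D^0_n(K)\to0$ for every $K>0$;
- **(C4)** $\sum_{n-K/\beta_n\le k<n}|\alpha_k-\beta_n|\to0$ for every $K>0$, the sum being over $k\ge0$.

In Lemmas 3 and 4, **a separate run is chosen for each $n$**, and the $n$th discrepancy is computed from the steps of that run. We fix $T>0$ and write

$$b=\beta_n,\qquad m=\min W_n(T),\qquad h_k=\sigma_k(\alpha_k-b),\qquad \Gamma_n(T)=\max_{j\in W_n(T)}\Big\|\sum_{k=j}^{n-1}h_kx_k\Big\|.$$

Unlabelled sums are over $W_n(T)$, and limits are taken as $n\to\infty$.

**Lemma 3.** *Assume (C3$_0$). Then $m\to\infty$, $b(t_n-t_m)\to T$, and*

$$\sum a_k\to T,\qquad\sum|h_k|=O(1),\qquad\sum h_k^2\to0,\qquad\sum d_k^2=O(1).\tag{6}$$

*If also $\Gamma_n(T)\to0$ for every $T$, then $\|x_n-z_{\beta_n}\|\to0$.*

**Proof.** If $m$ were bounded along a subsequence, the windows would contain a fixed $k$ with $\alpha_k>0$. This contradicts $|h_k|\le2D_n^0(T)\to0$. Thus $m\to\infty$, and the minimality of $m$ gives $T-\zeta b<b(t_n-t_m)\le T$.

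The first two claims in (6) now follow from (C3$_0$). The third follows because $\max|h_k|\to0$. For the fourth, sum (5) with $v=x^\dagger$.

Let $z=z_b$ and $e_k=\|x_k-z\|^2$. Monotonicity gives $\langle w_k+bz,y_k-z\rangle\ge0$, so (4) yields

$$e_{k+1}\le e_k-2c_0d_k^2-2a_k\langle x_k-z,y_k-z\rangle-2h_k\langle z,y_k-z\rangle.$$

Using $2\langle x_k-z,y_k-z\rangle\ge e_k-d_k^2$ and $2|h_k|d_k\le c_0d_k^2+h_k^2/c_0$, we obtain

$$e_{k+1}\le(1-a_k)e_k-2h_k\langle z,x_k-z\rangle+h_k^2/c_0.$$

Iterate from $m$ to $n$. The weights $\prod_{k<j<n}(1-a_j)$ are nonnegative and increase to $1$ with $k$. Summation by parts therefore gives

$$e_n\le e^{-\sum a_k}(B+1)^2+2\Gamma_n(T)+2D_n^0(T)+\sum h_k^2/c_0.$$

Hence $\limsup e_n\le(B+1)^2e^{-T}$, and $T$ is arbitrary. ∎

The next lemma turns the scalar condition (C3) into a statement about nonlinear trajectories.

**Lemma 4.** *If (C3) holds, then $\Gamma_n(T)\to0$ for every $T>0$.*

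**Proof.** *Step 1: interpolation.* Put $s_k=b(t_k-t_m)$, so that $s_n\to T$. Let $X:[0,s_n]\to H$ be piecewise linear with $X(s_k)=x_k$. Let $\rho=\alpha_k/b$ on the cell $[s_k,s_{k+1})$. Since $\|x_{k+1}-x_k\|\le2d_k$, relation (6) gives

$$\|X\|\le B,\qquad b\int_0^{s_n}\|X'\|^2=O(1).\tag{7}$$

The integral of $\rho-1$ over cell $k$ is $h_k$. Thus $\sum_{k=j}^{n-1}h_kx_k$ differs from $\int_{s_j}^{s_n}(\rho-1)X$ by at most $2\sum|h_k|d_k=o(1)$, and it suffices to estimate these integrals.

For $|\omega|\le K/\sqrt b$, the function $e^{\mathrm i\omega s}$ varies by at most $K\zeta\sqrt b$ on a cell. So (C3) and (6) imply, for every $K$,

$$\sup_{J}\ \sup_{|\omega|\le K/\sqrt b}\Big|\int_J(\rho(s)-1)e^{\mathrm i\omega s}\,ds\Big|\to0,\tag{8}$$

where $J$ ranges over the subintervals of $[0,s_n]$.

*Step 2: time shifts almost contract.* Put $\xi_k=w_k+\alpha_kx_k$. On cell $k$ we have $X'=-\xi_k/b$ and $\|X-y_k\|\le d_k$. Also $\|\xi_k\|\le2d_k/\underline\sigma$. If $u+\tau$ and $v+\tau$ lie inside cells $k$ and $l$, the monotonicity of $M$ gives

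$$\begin{aligned}\frac{d}{d\tau}\|X(u+\tau)-X(v+\tau)\|^2&\le-\frac2b\langle\xi_k-\xi_l,y_k-y_l\rangle+\frac2b\|\xi_k-\xi_l\|(d_k+d_l)\\&\le\phi(u+\tau)+\phi(v+\tau).\end{aligned}\tag{9}$$

Here $\phi=(4B^2\alpha_k+8d_k^2/\underline\sigma)/b$ on cell $k$. By (6), $\int_0^{s_n}\phi=O(1)$.

*Step 3: averaging over shifts.* Fix an integer $N\ge3$. Put $\ell=s_n/N$ and $I_j=[j\ell,(j+1)\ell]$ for $0\le j<N$. Fix $j$ with $1\le j\le N-2$. Let $\mu_1$ be the probability measure on $I_j$ with density proportional to $\rho$, and let $\mu_2$ be the uniform one.

By (8), $\int_{I_j}\rho=\ell+o(1)$, and the Fourier transform $\hat\nu$ of $\nu=\mu_1-\mu_2$ tends to zero uniformly on $|\omega|\le K/\sqrt b$. Since $|\hat\nu|\le2$ and $K$ is arbitrary,

$$\theta:=\sup_{\omega\in\mathbb R}\frac{|\hat\nu(\omega)|^2}{1+b\omega^2}\to0.$$

Let $f=X$ or $f=\|X\|^2$. Extend $f$ to $\mathbb R$ by letting it decay linearly to zero over a unit interval at each end. Plancherel's theorem and (7) give

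$$\int_{\mathbb R}\Big\|\int f(u+\tau)\,d\nu(u)\Big\|^2d\tau\le\theta\int_{\mathbb R}\big(\|f\|^2+b\|f'\|^2\big)\to0.\tag{10}$$

For $r,r'\in\{1,2\}$ and $|\tau|\le\ell$, define

$$P_r(\tau)=\int X(u+\tau)\,d\mu_r(u),\qquad Q_r(\tau)=\int\|X(u+\tau)\|^2d\mu_r(u),$$

$$V_{rr'}(\tau)=\iint\|X(u+\tau)-X(v+\tau)\|^2d\mu_r(u)\,d\mu_{r'}(v)=Q_r+Q_{r'}-2\langle P_r,P_{r'}\rangle.$$

Then $|V_{rr'}-V_{22}|\le2|Q_1-Q_2|+4B\|P_1-P_2\|$, so (10) yields

$$\int_{-\ell}^{\ell}|V_{rr'}-V_{22}|\,d\tau\to0.\tag{11}$$

*Step 4: removing the shift.* Let $\Phi_j=\int_{(j-1)\ell}^{(j+2)\ell}\phi$. Integrating (9) gives

$$V_{rr'}(\tau')\le V_{rr'}(\tau)+2\Phi_j\qquad(-\ell\le\tau\le\tau'\le\ell).$$

This step uses the positivity of the measures, that is, $\alpha_k\ge0$. Now

$$\|P_1(0)-P_2(0)\|^2=V_{12}(0)-\tfrac12V_{11}(0)-\tfrac12V_{22}(0).$$

Compare the first term with its average over $[-\ell,0]$, and the other two with their averages over $[0,\ell]$. By (11),

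$$\|P_1(0)-P_2(0)\|^2\le\frac1\ell\int_{-\ell}^0V_{22}-\frac1\ell\int_0^\ell V_{22}+4\Phi_j+o(1).\tag{12}$$

We have $V_{22}(\tau)=U(j\ell+\tau)$, where

$$U(s)=\ell^{-2}\iint_{[s,s+\ell]^2}\|X(u)-X(v)\|^2\,du\,dv\in[0,4B^2]$$

does not depend on $j$. Hence the first two terms on the right of (12) telescope when we sum over $j$. Moreover, $\sum_j\Phi_j\le3\int\phi$ and

$$\int_{I_j}(\rho-1)X=\ell\,\big(P_1(0)-P_2(0)\big)+o(1).$$

The Cauchy–Schwarz inequality therefore gives

$$\sum_{j=1}^{N-2}\Big\|\int_{I_j}(\rho-1)X\Big\|\le\ell\sqrt N\Big(4B^2+12\int\phi\Big)^{1/2}+o(1).$$

Any interval $[s,s_n]$ consists of some of these blocks and parts of at most two others. Each such part contributes at most $2B\ell+o(1)$. Thus $\limsup\Gamma_n(T)\le c/\sqrt N$ with $c$ independent of $N$. Let $N\to\infty$. ∎

For necessity, fix a step sequence in $[\underline\sigma,\zeta]$ and a number $\lambda_0\in(0,\delta/\zeta]$. The *test runs* are given by

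$$H=C=\mathbb C\cong\mathbb R^2,\quad F=0,\quad Ax=\lambda(x-1),\quad x_0=0,\qquad \operatorname{Re}\lambda>0,\quad|\lambda|\le\lambda_0.$$

They satisfy (3), and $z_\beta=\lambda/(\lambda+\beta)$. The iteration reads

$$x_{k+1}=x_k-\sigma_k(1-\sigma_k\lambda)\big(\lambda(x_k-1)+\alpha_kx_k\big).\tag{13}$$

**Lemma 5.** *If the test runs with real $\lambda$ follow $\{\beta_n\}$, then (C3$_0$) holds and, for every $K>0$,*

$$n-K/\beta_n\to\infty,\qquad\max_{n-K/\beta_n\le k\le n}|\beta_k/\beta_n-1|\to0.\tag{14}$$

*If all test runs follow $\{\beta_n\}$, then (C3) holds.*

**Proof.** *Step 1.* Fix $K$ and a small $\eta>0$. Implied constants depend only on $K,\underline\sigma,\zeta$. Choose $k_1$, as large as we please, such that for $k\ge k_1$ both $\alpha_k$ and the error $|x_k-z_{\beta_k}|$ of every real test run are at most $\eta$. Take $n>k_1$ so large that $b=\beta_n$ satisfies $2b<\min\{\eta,\lambda_0,\beta_{k_1}\}$.

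Let $u_k$ and $v_k$ be the iterates for $\lambda=b$ and $\lambda=2b$, and put $r_k=\beta_k/b$. For $k\ge k_1$,

$$u_k=\frac1{1+r_k}+O(\eta),\qquad v_k=\frac2{2+r_k}+O(\eta).$$

We prove by backward induction that $r_k=1+O(\eta)$ for $k\in W_n(K)$ with $k\ge k_1$. Suppose that $r_j\le2$ for $k<j\le n$. By (13), $u_{k+1}-u_k=O(\eta)$, so $r_k\le3$ when $\eta$ is small.

For $k\le j<n$, both $b(1/u_j-1)$ and $2b(1/v_j-1)$ equal $\beta_j+O(b\eta)$. By (13), both $u_{j+1}/u_j$ and $v_{j+1}/v_j$ then equal

$$1+\sigma_j(\beta_j-\alpha_j)+O(b\eta).$$

Their logarithms differ by $O(b\eta)$, and $n-k\le K/(\underline\sigma b)$. Hence $v_k/u_k=v_n/u_n+O(\eta)$. This means that

$$\frac{2(1+r_k)}{2+r_k}=\frac43+O(\eta).$$

So $r_k=1+O(\eta)\le2$, which continues the induction.

Since $r_{k_1}>2$, the window lies beyond $k_1$. Thus $\min W_n(K)\to\infty$, and $\beta_k/\beta_n\to1$ uniformly on the window. Replacing $K$ by $\zeta K$ gives (14).

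*Step 2.* Take $\lambda=b+\mathrm i\omega$ with $|\omega|\le K\sqrt b$. If only real test runs are assumed to follow $\{\beta_n\}$, take $\omega=0$. Put $z=z_b$ and $\Delta_k=x_k-z$. Then $|z|\ge1/2$ and $|z_{\beta_k}-z|\le|r_k-1|$. Hence $\Delta_k\to0$ uniformly in $\omega$ and in $k\in W_n(K)\cup\{n\}$. By (13),

$$\Delta_{k+1}=\Delta_k-\sigma_k(1-\sigma_k\lambda)\big[(\lambda+\alpha_k)\Delta_k+(\alpha_k-b)z\big].\tag{15}$$

For $\omega=0$ and large $n$, the bracket is at least $(\alpha_k-3b)/4$. Summing (15) shows that $\sum_{W_n(K)}(\alpha_k+b)=O(1)$.

For general $\omega$, multiply (15) by $e^{\mathrm i\omega t_{k+1}}$. Since $\omega^2=O(b)$, we get

$$\begin{aligned}e^{\mathrm i\omega t_{k+1}}\Delta_{k+1}-e^{\mathrm i\omega t_k}\Delta_k={}&-z\sigma_k(\alpha_k-b)e^{\mathrm i\omega t_k}\\&+O\big((\alpha_k+b)(|\Delta_k|+b)\big).\end{aligned}$$

Sum from any index in $W_n(K)$ to $n-1$. The left side and the error terms sum to $o(1)$, uniformly in $\omega$. This proves both assertions. ∎

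The next lemma is a discrete form of Bloom's representation of self-neglecting functions [15]. We include a proof.

**Lemma 6.** *Condition (14) holds for every $K$ if and only if $\beta_n/\gamma_n\to1$ for some positive sequence $\{\gamma_n\}$ satisfying (C1) and (C2).*

**Proof.** If $\{\gamma_n\}$ satisfies (C1) and (C2), then $1/\gamma_{n+1}-1/\gamma_n\to0$. Summation gives (14) for $\{\gamma_n\}$, and hence for every equivalent sequence.

Conversely, define $R_{k+1}=(1-\beta_k)R_k+1$, starting from $1$ at an index beyond which $\beta_k<1$. With $b=\beta_n$,

$$bR_{k+1}-1=(1-\beta_k)(bR_k-1)+b-\beta_k.$$

Iterate from $j(n)=n-\lfloor1/b\rfloor$ to $n$. By (14), the numbers $E_n=|\beta_nR_n-1|$ satisfy $E_n\le\frac12E_{j(n)}+o(1)$ for large $n$. Since $j(n)<n$ and $j(n)\to\infty$, they are bounded and then tend to zero. Consequently $R_{n+1}-R_n=1-\beta_nR_n\to0$, and $\gamma_n=1/R_n$ has the required properties. ∎

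**Theorem 1.** *Fix steps $\sigma_n\in[\underline\sigma,\zeta]$. The following are equivalent:*

1. *the family of all runs with these steps follows $\{\beta_n\}$;*
2. *the planar test runs with these steps follow $\{\beta_n\}$;*
3. *condition (C3) holds.*

*In that case, $\{\beta_n\}$ is asymptotically equivalent to a sequence satisfying (C1) and (C2).*

**Proof.** The first statement implies the second, and the second implies the third by Lemma 5. Assume (C3). For each large $n$, choose a run attaining at least half the supremum in Definition 1, which is finite by Lemma 2. Lemmas 3 and 4 show that the supremum tends to zero. The last assertion follows from Lemmas 5 and 6. ∎

We now return to the Armijo rule. For $L>0$, let $\mathcal E_L$ be the family of all runs of Algorithm 1 with an $L$-Lipschitz mapping $A$. Every $\sigma\le\delta/L$ passes (3), so we may take $\underline\sigma=\min\{\zeta,\kappa\delta/L\}$.

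**Theorem 2.** *Let $L>0$, and interpret (C3) with the constant steps $\sigma_n=\zeta$.*

1. *For $\mathcal E_L$ to follow $\{\beta_n\}$, condition (C3) is necessary and (C4) is sufficient.*
2. *If $\zeta L\le\delta$, or if $\{\alpha_n\}$ is monotone, then (C3) is necessary and sufficient.*
3. *Let $\alpha_n>0$. Then $\mathcal E_L$ follows $\{\alpha_n\}$ if and only if $\alpha_n/\gamma_n\to1$ for some positive sequence $\{\gamma_n\}$ satisfying (C1) and (C2).*

**Proof.** On the test problems with $\lambda_0=\min\{L,\delta/\zeta\}$, the line search always accepts $\zeta$. So Lemma 5 gives necessity in part 1. Condition (C4) implies $D_n(K)\to0$ uniformly over all step sequences in $[\underline\sigma,\zeta]$. Lemmas 3 and 4 then give sufficiency.

If $\zeta L\le\delta$, all steps equal $\zeta$, and Theorem 1 applies. If $\{\alpha_n\}$ is monotone, then $\alpha_k-\beta_n$ changes sign at most once as $k$ varies. In this case (C3$_0$) implies (C4). This proves part 2.

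In part 3, necessity follows from Lemmas 5 and 6. Conversely, Lemma 6 gives (14) with $\beta_n=\alpha_n$, and (14) then implies (C4). ∎

## 4. Application to Minimization Problems and Sparse Regularization

Let $\psi:H\to\mathbb R$ be convex with Lipschitz gradient. Problem (1) with $F=0$ and $A=\nabla\psi$ is the minimization of $\psi$ over $C$. We call the corresponding runs *minimization runs*. For them, no resonance occurs.

**Theorem 3.** *Fix steps $\sigma_n\in[\underline\sigma,\zeta]$. The family of all minimization runs with these steps follows $\{\beta_n\}$ if and only if (C3$_0$) holds.*

**Proof.** Real test runs are minimization runs, so Lemma 5 gives necessity. For sufficiency, choose one run for each $n$. By Lemma 3, we need only show that $\Gamma_n(T)\to0$.

Put $\psi_k=\psi(y_k)-\min_C\psi\ge0$. Convexity gives $\langle w_k,y_k-v\rangle\ge\psi(y_k)-\psi(v)$ for $v\in C$. Summing (5) with $v=x^\dagger$ yields

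$$\sum\sigma_k(\psi_k+d_k^2)=O(1).$$

With $s_k$, $N$ and $\ell$ as in Lemma 4, define

$$J_r=\{k\in W_n(T):r\ell\le s_k<(r+1)\ell\},\qquad G_r=\sum_{k\in J_r}\sigma_k(\psi_k+d_k^2).$$

By (C3$_0$), both $b\sum_{J_r}\sigma_k$ and $\sum_{J_r}a_k$ equal $\ell+o(1)$.

Choose $j\in J_r$ minimizing $\psi_j+d_j^2$, and sum (5) with $v=y_j$ from the index $j$ onward. For $k\in J_{r+1}$ and large $n$,

$$\|x_k-y_j\|^2\le d_j^2+\sum_{l\in J_r\cup J_{r+1}}\big(B^2a_l+2\sigma_l\psi_j\big)\le5G_r+3B^2\ell.$$

Hence, for every interval $J\subset J_{r+1}$,

$$\Big\|\sum_{k\in J}h_kx_k\Big\|\le2BD_n^0(T)+(2\ell+o(1))(5G_r+3B^2\ell)^{1/2}.$$

The block $J_0$ contributes at most $2B\ell+o(1)$. Since $\sum_rG_r=O(1)$, summation and the Cauchy–Schwarz inequality give $\limsup\Gamma_n(T)\le c/\sqrt N$, with $c$ independent of $N$. ∎

From now on, $0<p<1$ and $\beta_n=n^{-p}$ for $n\ge1$. Call an index $k$ *active* if $\alpha_k>0$. Let $N_n$ be the number of active indices in $[n-n^p,n)$.

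**Theorem 4.**

1. *If $\mathcal E_L$ follows $\{\beta_n\}$ for some $L>0$, then $N_n/\log n\to\infty$.*
2. *Let $\zeta L\le\delta$ and $\Lambda_n\to\infty$. There is a sequence $\alpha_n\ge0$ satisfying (C1) such that $\mathcal E_L$ follows $\{\beta_n\}$ and $N_n\le\Lambda_n\log n$ for all large $n$.*

**Proof.** For part 1, condition (C3) holds with constant steps by Theorem 2. Suppose that $N_n\le c\log n$ along a subsequence. Fix an integer $J\ge4c(\log6)/p$. Choose $J$ disjoint blocks of $h=\lfloor n^p/J\rfloor$ consecutive indices in $[n-n^p,n)$. One block $I$ contains a number $N'$ of active indices with $6^{N'}\le n^{p/4}$.

By Dirichlet's simultaneous approximation theorem, there is an integer $1\le r\le6^{N'}$ such that $rk/h$ is within $1/6$ of an integer for every active $k\in I$. Put $\omega=2\pi r/(\zeta h)$. For large $n$ we have $r<h$ and $\omega\le\sqrt{\beta_n}$. Therefore $\sum_{k\in I}e^{\mathrm i\omega\zeta k}=0$, whereas $\cos(\omega\zeta k)\ge1/2$ for active $k\in I$. Using (C3$_0$), we obtain

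$$\operatorname{Re}\sum_{k\in I}(\alpha_k-\beta_n)e^{\mathrm i\omega\zeta k}\ge\frac12\sum_{k\in I}\alpha_k=\frac1{2J}+o(1).$$

This contradicts (C3).

For part 2, we use the standard estimate for random trigonometric sums, in the manner of Salem and Zygmund [16]. Assume without loss of generality that $\Lambda_n\ge1$. For $k\ge2$, set

$$\pi_k=\min\Big\{1,\ \tfrac14k^{-p}\log k\ \inf_{j\ge k}\Lambda_j\Big\}.$$

Independently, let $\alpha_k=\beta_k/\pi_k$ with probability $\pi_k$, and $\alpha_k=0$ otherwise. Put $\alpha_0=\alpha_1=0$. Then $\eta_n=\max_{k\in W_n(K)}\beta_k/\pi_k$ is $o(1/\log n)$.

For $m\in W_n(K)$, the sum $\sum_{k=m}^{n-1}(\alpha_k-\beta_k)e^{\mathrm i\omega\zeta k}$ has independent centered terms bounded by $\eta_n$, and total variance $O(\eta_n)$. By Bernstein's inequality, its modulus exceeds a fixed $\varepsilon>0$ with probability at most $n^{-10}$ for large $n$.

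The sum is $O(n^2)$-Lipschitz in $\omega$. Take a union bound over $m$ and a grid of mesh $n^{-3}$ in $[-1,1]$, and apply the Borel–Cantelli lemma. Since $\sum_{W_n(K)}|\beta_k-\beta_n|\to0$, condition (C3) holds almost surely. So does (C1), because $\alpha_k\to0$ and the window sums of $\alpha_k$ do not tend to zero.

Finally, $\mathbb EN_n\le\frac13\Lambda_n\log n$ for large $n$. Chernoff's bound gives

$$\mathbb P(N_n>\Lambda_n\log n)\le(e/3)^{\Lambda_n\log n},$$

which is summable. Almost every realization has the required properties, by Theorem 2. ∎

Evenly spaced regularization behaves much worse, and it separates the three settings above.

**Example 1.** Let $0<q<p$. For $k\ge1$, put $g_k=2^{\lfloor q\log_2k\rfloor}$. Let $\alpha_k=g_k\beta_k$ if $g_k$ divides $k$, and $\alpha_k=0$ otherwise. Thus regularization is applied about once every $k^q$ steps, and (C1) holds. Then:

- **(a)** if $\zeta L\le\delta$, the minimization runs in $\mathcal E_L$ follow $\{\beta_n\}$ for every such $q$;
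- **(b)** if $\zeta L\le\delta$, the whole family $\mathcal E_L$ follows $\{\beta_n\}$ if and only if $q<p/2$;
- **(c)** if $\zeta L>\delta$, then for every such $q$ it fails to do so, even on convex quadratic problems in the plane.

**Proof.** Put $b=\beta_n$ and consider constant steps. On a window, $\beta_k=(1+o(1))b$, and $g_k$ takes at most two values, both of order $n^q$. A full period of length $g$ contributes $o(gb)+O(g^2b|\omega|)$ to the Fourier sum. Incomplete periods contribute $O(n^{q-p})$ in total. The sum is therefore $o(1)+O(n^q|\omega|)$. This proves (a) and sufficiency in (b).

Now let $n\to\infty$ through values for which $g_k$ is a constant $g$ on $[n-2n^p,n]$. If $q\ge p/2$, then $\omega=2\pi/(\zeta g)=O(\sqrt b)$. Over full periods of total length $(1+o(1))n^p$, the sum $\sum(\alpha_k-b)e^{\mathrm i\omega\zeta k}$ tends to $1$. So (C3) fails, which completes (b).

For (c), choose $\mu$ with $\delta/\zeta<\mu<\min\{L,1/\zeta\}$. Put $\chi=\delta(\zeta^2\mu^2-\delta^2)^{-1/2}$, and choose $0<\eta<\min\{1/2,1/\chi\}$. For the same values of $n$, run Algorithm 1 from the origin with $C=\mathbb R^2$ and

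$$\psi(u,v)=\frac\mu2\Big(u-\frac12\Big)^2+\frac b2(v-\eta)^2.$$

Suppose these runs follow $\{\beta_n\}$. Then $x_k=(u_k,v_k)=(1/2,\eta/2)+o(1)$ uniformly on $[n-2n^p,n]$. Set

$$r_k=\mu(u_k-\tfrac12)+\alpha_ku_k,\qquad r_k'=b(v_k-\eta)+\alpha_kv_k.$$

The step $\zeta$ is accepted exactly when

$$(\zeta^2\mu^2-\delta^2)r_k^2\le(\delta^2-\zeta^2b^2)(r_k')^2,$$

that is, when $|r_k|\le(\chi+o(1))|r_k'|$.

An inactive step multiplies $u_k-1/2$ by $1-\sigma_k\mu(1-\sigma_k\mu)$, which is positive and bounded away from $1$. Thus $|u_k-1/2|\le n^{-2}$ after $O(\log n)$ inactive steps. The remaining inactive steps of the period accept $\zeta$, because there $|r_k'|=(\eta/2+o(1))b$. At an active index in $[n-n^p,n)$, we have $r_k=(1/2+o(1))\alpha_k$ and $r_k'=(\eta/2+o(1))\alpha_k$. So $\zeta$ is rejected there.

Summing over $[n-n^p,n)$ gives $b\sum\sigma_k\to\zeta$ and $\sum\sigma_k\alpha_k\le\kappa\zeta+o(1)$. The change of $v_k$ over this interval is therefore

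$$-\sum\sigma_k(1-\sigma_kb)r_k'=\frac\eta2\sum\sigma_k(b-\alpha_k)+o(1)\ge\frac\eta2(1-\kappa)\zeta+o(1).$$

This contradicts $v_k=\eta/2+o(1)$. ∎

## 5. Conclusions

For prescribed steps that pass (3) and stay in a compact subinterval of $(0,\infty)$, condition (C3) characterizes uniform tracking of the Tikhonov path, and (C3$_0$) does so for minimization problems. Condition (C2) is necessary, up to equivalence, for the parameters being followed. The parameters actually used may be far more irregular.

The results concern uniform tracking and do not assert failure of convergence on any single problem. For the Armijo rule, the characterization is complete when $\zeta L\le\delta$, when $\{\alpha_n\}$ is monotone, or when $\beta_n=\alpha_n$. In the remaining case, (C3) is necessary but, by Example 1, not sufficient. We have not determined whether the sufficient condition (C4) is necessary there.
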